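\documentclass{elsarticle}
\usepackage{amssymb,amsmath}

\newcommand{\lres}{\mathbin{\backslash_{\circ}}}
\newcommand{\dres}{\mathbin{\backslash_{\bullet}}}
\newcommand{\sd}{\mathcal{S}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\zmax}{\overline{\mathbb{Z}}_{\max}}
\newtheorem{thm}{Theorem}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\newproof{pf}{Proof}

\begin{document}
\begin{frontmatter}
\title{The dual product beyond semifields: lower bounds for the projector over subsemirings of the max-plus algebra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Brunsch, Hardouin, Maia and Raisch gave a closed formula, under an associativity assumption, for the projector on the solutions of $A\otimes X\preceq X\preceq B\odot X$. We show that without this assumption no closed formula is valid in all complete subsemirings of the max-plus algebra, even in dimension three. We then consider the subsemiring generated by $d$ positive integers, given in binary as part of the input. For fixed $d$, its products, residuals and closures are computable in polynomial time. For systems consisting of one synchronization with finite time windows, the projector is computable in polynomial time if $d\le2$, whereas deciding whether the projection is nonzero is NP-complete for every $d\ge3$. We also show that the scalar form of the assumption fails for every non-degenerate interval, and we correct a published example.
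\end{abstract}
\end{frontmatter}

\section{Introduction}
Over an idempotent semiring, minimal delays between events are expressed by $A\otimes X\preceq X$. Maximal delays are expressed by $X\preceq B\odot X$, where $\odot$ is a dual product. Over a semifield the two combine into one linear inequality (see \cite{ZKR}). Brunsch, Hardouin, Maia and Raisch \cite{BHMR} went beyond semifields. Under an associativity assumption on the dual residual $\dres$, they proved that the greatest solution below a given $X$ is
\begin{equation}\label{eq:formula}
P(X)=(B_\ast\dres A^\ast)^\ast\lres X .
\end{equation}
They reached intervals by restricting the operations to a complete subsemiring (see also \cite{Sus}). Their condition is only shown to be sufficient. One may therefore hope to remove it, at the price of a longer formula or of an efficient algorithm.

The purpose of this paper is to show where this hope fails. We keep the usual dual product of the max-plus algebra $\zmax$ and restrict it to complete subsemirings, so that dates must be sums of prescribed durations. No formula is valid in all these semirings (Theorem~\ref{thm:oracle}). Our main result concerns \emph{star systems}, in which one event is tied to each of the others by a finite time window. The generators of the semiring are part of the input. With two generators the projector is computable in polynomial time (Theorem~\ref{thm:two}). With three, deciding whether $P(X)\ne\varepsilon$ is NP-complete (Theorem~\ref{thm:three}), although every operation in (\ref{eq:formula}) is still polynomial.

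The closest earlier lower bounds come from integer programming. Monotone integer programs with two variables per inequality are NP-complete \cite{Lag}, and programs with one shared variable and small blocks are NP-hard \cite{DJK,CKLPP}. Those constructions use an unbounded number of different moduli. Here all unknowns range over the same set, which is described by three integers. Nguyen and Pak \cite{NP} store an NP-hard instance in the continued fraction of a single rational number, and read it with a universal quantifier. We borrow their idea of storing the instance in a lattice of fixed rank, but read it with time windows only. Our lattice is built from a prescribed sequence of approximation vectors, a method going back to Khintchine (see \cite{Mos}).

Section~\ref{sec:prelim} fixes the notation and recalls the tools. Section~\ref{sec:dual} examines the associativity assumption. Section~\ref{sec:ineq} contains the main results, and Section~\ref{sec:ex} gives two examples. Semirings of intervals are treated in Section~\ref{sec:int}.

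\section{Preliminaries}\label{sec:prelim}
\subsection{Idempotent semirings and dual product}
Let $\sd$ be a complete idempotent semiring with zero $\varepsilon$, unit $e$, top element $\top$ and order $\preceq$ (see \cite{BCOQ}). The greatest $x$ with $a\otimes x\preceq y$ is denoted $a\lres y$.

\begin{defn}[Dual product, \cite{BHMR}]
A dual product is an associative law $\odot$ with unit $e$ and absorbing element $\top$, which distributes over arbitrary meets. The least $y$ with $x\preceq b\odot y$ is denoted $b\dres x$. For matrices,
\begin{gather*}
(B\odot X)_{ij}=\bigwedge_k b_{ik}\odot x_{kj},\qquad A^\ast=\bigoplus_{k\ge0}A^k,\qquad B_\ast=\bigwedge_{k\ge0}B^{\odot k},\\
(A\lres X)_{ij}=\bigwedge_k a_{ki}\lres x_{kj},\qquad (B\dres X)_{ij}=\bigoplus_k b_{ki}\dres x_{kj}.
\end{gather*}
\end{defn}

\begin{defn}[Projector]
For $A,B\in\sd^{n\times n}$ and $X\in\sd^n$, the greatest $Y\preceq X$ with $A\otimes Y\preceq Y\preceq B\odot Y$ is denoted $P_{A,B}(X)$, or $P(X)$.
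\end{defn}
It always exists, since any sum of solutions is a solution. The iterates of
\begin{equation}\label{eq:iter}
Y\mapsto Y\wedge(A\lres Y)\wedge(B\odot Y),
\end{equation}
started at $X$, decrease and stay above $P(X)$. If they become stationary, they have reached $P(X)$.

\subsection{Subsemirings of $\zmax$}
\begin{defn}[Semiring $\sd_M$]
For an additive monoid $M$ of nonnegative integers, $\sd_M=M\cup\{-\infty,+\infty\}$ is a complete subsemiring of $\zmax$. Both $\otimes$ and $\odot$ are addition, with $\varepsilon=-\infty$ absorbing for $\otimes$ and $\top=+\infty$ absorbing for $\odot$. We say that $\sd_M$ has $d$ generators if $M=\langle g_1,\dots,g_d\rangle$ is the set of nonnegative integer combinations of $d$ positive integers.
\end{defn}
The residual and the dual residual of the canonical injection into $\zmax$ are
\[
\pi^\sharp(y)=\max\{x\in\sd_M\mid x\le y\},\qquad \pi^\flat(y)=\min\{x\in\sd_M\mid x\ge y\}.
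\]
All integers, including the generators, are written in binary and belong to the input.

\begin{proposition}\label{prop:ops}
For fixed $d$, the matrix operations $\oplus,\wedge,\otimes,\odot,\lres,\dres$ and the two closures over $\sd_M$ are computable in polynomial time.
\end{proposition}
\begin{pf}
Sums, meets, products and closures are those of $\zmax$. The two residuals are those of $\zmax$, followed entrywise by $\pi^\sharp$ and $\pi^\flat$ respectively. Each rounding is an integer program in $d$ variables, and these are solvable in polynomial time for fixed $d$ \cite{Len}. \qed
\end{pf}

\begin{defn}[Star system]
A star system has unknowns $x_0,\dots,x_r$ and constraints
\[
a_k\otimes x_k\preceq x_0\preceq b_k\odot x_k\qquad(1\le k\le r),
\]
with $a_k\le b_k$ in $M$. Thus $A$ and $B$ have only one nontrivial row.
\end{defn}
The entries of a solution are all $\varepsilon$, all $\top$, or all finite.

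\begin{lem}\label{lem:star}
Suppose that $M$ contains all integers $\ge C$. Let $0\le\rho\le C$ and $\alpha_k\le\beta_k\le C$ $(1\le k\le r)$ be integers. One can write down a star system of dimension $r+2$ and a vector $X$ such that $P(X)\ne\varepsilon$ iff, for some integer $\zeta$ with $|\zeta|\le\rho$, every interval $\zeta+[\alpha_k,\beta_k]$ meets $M$.
\end{lem}
\begin{pf}
Add the window $[\alpha_{r+1},\beta_{r+1}]=[-\rho,\rho]$. Take $a_k=2C-\beta_k$, $b_k=2C-\alpha_k$, $X_{r+1}=e$, and $X_k=\top$ otherwise. With $x_0=2C+\zeta$, the constraints read $x_k\in\zeta+[\alpha_k,\beta_k]$. A finite $x_{r+1}$ equals $0$, so the last constraint means $|\zeta|\le\rho$. This also ensures $x_0\in M$. \qed
\end{pf}

\subsection{Arithmetic and complexity}
The following results will be used.
\begin{itemize}
\item[(D)] (Dirichlet.) For rational $\theta$ and an integer $Q\ge1$, continued fractions give in polynomial time coprime integers $b,c$ with $1\le c\le Q$ and $|c\theta+b|\le1/Q$.
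\item[(I)] (Iwaniec \cite{Iwa}.) There is an absolute constant $c_0$ such that, for every integer $N\neq0$, any $c_0\log^2(|N|+2)$ consecutive integers include one coprime to $N$.
\item[(C)] Subset Sum and Exact Cover by 3-Sets are NP-complete \cite{GJ}, and integer programming is in NP \cite{Pap}. Under the Exponential Time Hypothesis (ETH), Subset Sum with $m$ items and input length $L$ has no $2^{o(m)}L^{O(1)}$ algorithm \cite{JLL}.
\end{itemize}

\section{The associativity assumption on the dual product}\label{sec:dual}
Formula (\ref{eq:formula}) is proved in \cite{BHMR} when $B_\ast\dres(A^\ast\otimes X)=(B_\ast\dres A^\ast)\otimes X$ for all $X$. This is shown there to hold if every entry $b$ of $B_\ast$ satisfies
\begin{equation}\label{eq:assoc}
b\dres(a\otimes x)=(b\dres a)\otimes x\qquad\text{for all }a,x\in\sd.
\end{equation}
A single constraint already makes (\ref{eq:assoc}) necessary.

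\begin{proposition}\label{prop:nec}
Let $\sd$ be a complete semiring with a dual product, and let $P$ be the projector of the system $x_1\preceq b\odot x_2$. The following are equivalent:
\begin{enumerate}
\item $P$ is given by (\ref{eq:formula});
\item there is a matrix $C$ with $P(X)=C\lres X$ for all $X$;
\item $b$ satisfies (\ref{eq:assoc}).
\end{enumerate}
They imply that $b=c\lres e$ for some $c\in\sd$.
\end{proposition}
\begin{pf}
Here $P(X)=(X_1\wedge(b\odot X_2),X_2)$. The implication $(1)\Rightarrow(2)$ is clear.

$(2)\Rightarrow(3)$ Taking $X=(\top,y)$ gives $b\odot y=c\lres y$ with $c=C_{21}$. Hence $b\dres x\preceq y$ iff $c\otimes x\preceq y$. So $b\dres x=c\otimes x$, which yields (\ref{eq:assoc}). Taking $y=e$ gives $b=c\lres e$.

$(3)\Rightarrow(1)$ With $c=b\dres e$ we have $b\dres x=c\otimes x$, hence $b\odot y=c\lres y$. Moreover $(B_\ast\dres A^\ast)^\ast=\left(\begin{smallmatrix}e&\varepsilon\\ c&e\end{smallmatrix}\right)$, and (\ref{eq:formula}) follows. \qed
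\end{pf}

\begin{rem}
In $\sd_M$ we have $c\lres e\in\{\varepsilon,e,\top\}$. Hence (\ref{eq:assoc}) fails for every positive $b\in M$.
\end{rem}

\section{The inequality $A\otimes X\preceq X\preceq B\odot X$ over $\sd_M$}\label{sec:ineq}
\subsection{Arbitrary subsemirings}
Call a deterministic algorithm \emph{generic} if it computes $P(X)$ in every $\sd_M$ and has access to $M$ only through calls to $\pi^\sharp$ and $\pi^\flat$. All its other computations are free.

\begin{thm}\label{thm:oracle}
For every $h\ge1$, every generic algorithm makes at least $h$ calls on some star system of dimension $3$ whose coefficients and bounds $X_i$ are less than $8h$. Hence no fixed expression in $A,B,X$, the constants $\varepsilon,e,\top$ and the operations of Proposition~\ref{prop:ops} gives the projector in every $\sd_M$.
\end{thm}
\begin{pf}
Let $M_0$ consist of $0$, the even integers $\ge2h$, and all integers $\ge4h$. For odd $t$ with $2h<t<4h$, let $M_t=M_0\cup\{t\}$. These sets are monoids. Consider the system
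\[
x_0=x_1+4h+1=x_2+4h,\qquad X_0=X_1=X_2=8h-1.
\]
A finite solution amounts to two consecutive elements of the monoid below $4h$. So $P(X)=\varepsilon$ over $M_0$, and $P(X)\ne\varepsilon$ over each $M_t$. A call distinguishes $M_0$ from $M_t$ only if its argument is $t$. Hence all $h$ values of $t$ must be queried over $M_0$. A fixed expression would need only a bounded number of calls. \qed
\end{pf}

\begin{rem}
Iteration (\ref{eq:iter}) makes $O(h)$ calls on inputs of this dimension and size. It is therefore optimal on them, up to a constant factor, among generic algorithms.
\end{rem}

The monoids in this proof have many generators. We now bound the number of generators and allow arbitrary algorithms.

\subsection{Two generators}
\begin{thm}\label{thm:two}
For $M=\langle p,q\rangle$, the projector of a star system over $\sd_M$ is computable in polynomial time.
\end{thm}
\begin{pf}
After dividing the data by $\gcd(p,q)$, we may assume that $p\le q$ are coprime. If some $X_k=\varepsilon$ then $P(X)=\varepsilon$, and if all $X_k=\top$ then $P(X)=X$. Otherwise put $a_0=b_0=0$, $D=\min_k(X_k+b_k)$ and $c_k=b_k-a_k$.

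Call an integer $z$ \emph{admissible} if $[z-c_k,z]$ meets $a_k+M$ for $0\le k\le r$. If no $z\le D$ is admissible, then $P(X)=\varepsilon$. Otherwise $P(X)_0$ is the largest such $z$, and $P(X)_k=X_k\wedge(a_k\lres z)$. Since $M+p\subset M$, we may replace $c_k$ by $\min(c_k,p-1)$ and search only in $(D-p,D]$. By bisection, it suffices to decide whether $[D',D]$ contains an admissible integer, where $D-p<D'\le D$.

Consider the word $\omega$, indexed by $y\in(D-2p,D]$, whose letter at $y$ is the set $\{k\mid y\in a_k+M\}$. Add an index $r+1$ to the letter at $D'$ only, and put $c_{r+1}=p$. We seek a position $z$ such that every index $k$ occurs in $[z-c_k,z]$.

\emph{Summaries.} In any word, let $K(z)$ be the set of indices occurring at or before position $z$. Call $z$ \emph{good} if each $k\in K(z)$ occurs in $[z-c_k,z]$. The summary of the word records its length, the last occurrence of each index, and the first good position, if any, for each value of $K(z)$. These values form a chain, so the summary has $O(r)$ entries. The summary of $\omega$ answers our question.

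In a concatenation $\omega_1\omega_2$, a position $z$ of $\omega_2$ is good iff it is good in $\omega_2$ and lies within $c_k$ of the last occurrence of every index $k$ that has so far occurred only in $\omega_1$. Among the good positions of $\omega_2$ with the same $K(z)$, the first is the best for this test. Hence summaries can be concatenated in polynomial time, and raised to a power by repeated squaring.

\emph{The summary of $\omega$.} Let $u=q^{-1}\bmod p$. Then
\[
y\in a_k+M\iff \bigl((y-a_k)u\bmod p\bigr)\le\lfloor(y-a_k)/q\rfloor .
\]
Isolate the letter at $D'$, and cut $\omega$ wherever one of these floors changes. This leaves $O(r)$ factors of the form
\begin{equation}\label{eq:rot}
f(x)\,f(x+u)\cdots f(x+(\ell-1)u).
\end{equation}
Here the arguments are reduced modulo $p$, and $f$ is a step function on $[0,p)$ with $s=O(r)$ steps. We evaluate (\ref{eq:rot}) by the classical induction of rotations (cf.\ \cite{Rau}), allowing the values of $f$ to be words given by their summaries.

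If $u=0$, then (\ref{eq:rot}) is a power. Otherwise the arguments split into $1+\lfloor(x+(\ell-1)u)/p\rfloor$ increasing runs, each of which gives a product of at most $s$ powers. We evaluate the first and last runs directly. Every other run starts at some $x'\in[0,u)$ and gives a word $f'(x')$, and the next run starts at $(x'-p)\bmod u$. The exponents in $f'(x')$ change only at the residues modulo $u$ of the endpoints of the steps of $f$. So $f'$ has at most $s+1$ steps. After the reflection $x'\mapsto u-1-x'$, the middle runs form a product (\ref{eq:rot}) with $(p,u)$ replaced by $(u,p\bmod u)$. This is Euclid's algorithm, so it stops after $O(\log p)$ rounds. \qed
\end{pf}

\subsection{Three generators}
\begin{thm}\label{thm:three}
For every fixed $d\ge3$, the following problem is NP-complete: given $d$ generators of $M$, and $A,B,X$ over $\sd_M$, decide whether $P(X)\ne\varepsilon$. It remains NP-complete for star systems.
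\end{thm}

We reduce from the following form of Subset Sum. The input consists of positive weights $w_1,\dots,w_m$ with sum $W$, a set $J\subseteq\{1,\dots,m\}$, and a target $0\le w_0\le W$. The question is whether some subset of $J$ has weight $w_0$.

We first express this question by lexicographic rules on a sequence of integer digits. We then construct vectors $v_k$ such that each rule becomes one side of a triangle containing a partial sum $\sum_{j\le k}s_jv_j$. Finally, each triangle becomes one time window.

\paragraph{The digit system}
Put
\[
\delta=1+W\prod_{\ell=1}^m w_\ell,\qquad H=\delta^{m+1},\qquad r=8m+2 .
\]
The weights are invertible modulo $\delta$. Let $\mu_m=1$, and choose $\mu_1,\dots,\mu_{m-1},\nu_0$ in $[0,\delta)$ with $\mu_\ell w_{\ell+1}\equiv w_\ell$ and $\nu_0w_1\equiv-w_0\pmod\delta$.

The digits $s_1,\dots,s_r$ are read downwards in $m$ blocks of eight. In block $\ell$, \emph{position} $i$ means \emph{level} $k=r+1-8(\ell-1)-i$, and we write $y_i=s_k$ and $\mu=\mu_\ell$. Positions $9$ and $10$ are the first two positions of the next block, or levels $2$ and $1$ if $\ell=m$.

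A \emph{rule} is a list of integers. It holds if all its entries are zero or its first nonzero entry is positive. The rules of a block are given below. The last two columns will be used later.
\[
\begin{array}{c|l|l|c}
i&\text{rule}&t_k&j_k\\\hline
1&(y_2-y_1,\ y_1+1-y_3,\ y_5-y_1-1,\ -y_1-1-y_6)&f_2+f_3+f_5-f_6&5\\
2&(y_3-y_2,\ y_5+y_6-y_2-H,\ y_5-y_7)&f_3+f_6&5\\
3&(y_3-y_5,\ y_7-y_3,\ y_3-y_8)&f_5+f_7+f_8&5\\
4&\text{none}&0&2\\
5&(y_5+y_6,\ y_5-y_7)&f_7-f_6&2\\
6&\text{none}&0&2\\
7&(y_8-y_7,\ \mu y_7-y_9)&f_8+\mu f_9&2\\
8&(y_9-\mu y_8,\ \mu y_8-y_{10})&\mu f_9+\mu f_{10}&2
\end{array}
\]
Level $2$ has the rule $(s_1-s_2)$, and level $1$ has none. Every digit has the \emph{range} $[-H,H]$, with these exceptions: $s_r=s_{r-1}=\nu_0$; $y_4=0$ in every block; and $y_6=H$ in the blocks $\ell\notin J$. The \emph{digit system} asks for integers in their ranges that satisfy all rules and $\delta\mid s_1$.

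\begin{lem}\label{lem:digits}
The digit system is solvable iff the Subset Sum instance is.
\end{lem}
\begin{pf}
Suppose that $y_1=y_2=\nu$ in some block, with $0\le\nu<H$. Rules 1 and 2 give $y_3=\nu+\chi$ with $\chi\in\{0,1\}$.

If $\chi=1$, rules 1 and 3 give $y_5=\nu+1$. Rules 1 and 5 then give $y_6=-\nu-1$, so $\ell\in J$. Rule 5 now gives $y_7\le y_3$.

If $\chi=0$, rule 3 gives $y_5\le\nu$, and rule 2 gives $y_5+y_6\ge\nu+H$. Since $y_6\le H$, we get $y_5=\nu$ and $y_6=H$. Rule 2 now gives $y_7\le y_3$.

In both cases $y_5=y_3$, so rule 3 gives $y_7=y_3$ and $y_8\le y_3$. Rule 7 gives $y_8=y_3$ and $y_9\le\mu y_3$. Rule 8 gives $y_9=\mu y_3$ and $y_{10}\le y_9$. The rule at position 9 gives $y_{10}=y_9$. Conversely, the values found in either case satisfy the rules of the block.

The rules therefore describe exactly the recurrences
\[
\nu_\ell=\mu_\ell(\nu_{\ell-1}+\chi_\ell),\qquad \chi_\ell\in\{0,1\},\qquad \chi_\ell=0\text{ for }\ell\notin J,
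\]
with $s_1=\nu_m$. The ranges are respected because $0\le\nu_\ell<\delta^{\ell+1}$. Finally, $w_m\nu_m\equiv\sum_\ell\chi_\ell w_\ell-w_0\pmod\delta$, and the right-hand side has absolute value less than $\delta$. \qed
\end{pf}

\paragraph{Adapted vectors}
Let $T=C_0H^2$, where $C_0$ is a sufficiently large absolute integer constant. All constants implied by $O(\cdot)$ are absolute and independent of $C_0$.

For $x\in\mathbb{Q}^3$, put $\bar x=(x_1,x_2)$ and
\[
\lambda_1(x)=x_1,\quad \lambda_2(x)=x_2,\quad \lambda_3(x)=-x_1-x_2,\quad \|x\|=\max_i|\lambda_i(x)| .
\]
Let $\kappa_1=(0,1)$, $\kappa_2=(-1,0)$ and $\kappa_3=(1,-1)$. The indices of $\lambda$ and $\kappa$ are read modulo $3$. The forms $\lambda_k,\lambda_{k+1},\lambda_{k+2}$ take the values $0,1,-1$ on $\kappa_k$. Also $\det(\kappa_{k-1},\kappa_k)=1$ and $\kappa_1+\kappa_2+\kappa_3=0$.

For a sequence $v_0,v_1,\dots$ in $\mathbb{Q}^3$, write
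\[
R_k=\|v_k\|,\qquad \Delta_k=\det(\bar v_{k-1},\bar v_k),\qquad D_k=\det(v_{k-2},v_{k-1},v_k).
\]
In a block, $f_i$ denotes the vector at position $i$. The table thus defines, for $3\le k\le r$, a combination $t_k$ of earlier vectors and a \emph{depth} $j_k$. We also put $t_2=v_1$ and $j_2=1$, and $t_k=0$ and $j_k=2$ for $k>r$.

\begin{defn}[Adapted sequence]
The sequence $v_0,\dots,v_K$ is adapted if $v_0=(1,0,0)$, $v_1=(0,1,1/\delta)$ and, for $2\le k\le K$:
\begin{itemize}
\item[(V1)] $\lambda_{k+1}(v_k)>0$ and $|\lambda_k(v_k+t_k)|\le R_{k-j_k}/T$;
\item[(V2)] $D_k\ne0$ and $R_k\ge T\max(1,|D_k|)\,R_{k-1}$;
\item[(V3)] if $k\ge3$, the pair $v_{k-1},v_k$ is part of a basis of $\Z^3$.
\end{itemize}
\end{defn}

\begin{lem}\label{lem:est}
Let $v_0,\dots,v_K$ be adapted, and put $\xi_k(x)=\det(v_{k-1},v_k,x)/\Delta_k$. For $1\le k\le K$,
\begin{gather}
\bar v_k=R_k\bigl(\kappa_k+O(H/T)\bigr),\qquad \Delta_k=R_{k-1}R_k\bigl(1+O(H/T)\bigr),\label{eq:dir}\\
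\xi_K(x)-\xi_k(x)=O\Bigl(\frac{\|x\|}{TR_{k-1}R_k^2}\Bigr),\label{eq:xi}\\
\xi_K(v_k)=O\bigl(1/(TR_{k+1}^2)\bigr)\qquad\text{if }k<K.\label{eq:xiv}
\end{gather}
\end{lem}
\begin{pf}
Estimate (\ref{eq:dir}) is exact for $k=1$. For $k\ge2$, (V1) and (V2) give $\lambda_k(v_k)=O(HR_{k-1})=O(HR_k/T)$, and (\ref{eq:dir}) follows.

Each $\xi_k$ has coefficient $1$ on the third coordinate, so $\xi_{k+1}-\xi_k$ depends only on $\bar x$. This difference vanishes at $v_k$ and equals $-D_{k+1}/\Delta_k$ at $v_{k+1}$. By (V2),
\[
\xi_{k+1}(x)-\xi_k(x)=-\frac{D_{k+1}\det(\bar v_k,\bar x)}{\Delta_k\Delta_{k+1}}=O\Bigl(\frac{\|x\|}{TR_{k-1}R_k^2}\Bigr).
\]
These bounds decrease geometrically, and summing them gives (\ref{eq:xi}). Since $\xi_{k+1}(v_k)=0$, applying (\ref{eq:xi}) at level $k+1$ gives (\ref{eq:xiv}). \qed
\end{pf}

\begin{lem}\label{lem:build}
An adapted sequence $v_0,\dots,v_{r+2}$ with $R_k/R_{k-1}\le T^{O(1)}$ can be computed in polynomial time from $w_1,\dots,w_m$.
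\end{lem}
\begin{pf}
Take
\[
v_2=(-T,-1,0),\qquad v_3=-(\delta T+1)v_2-\delta T(T+1)v_1-v_0 .
\]
Both $(v_0,\delta v_1,v_2)$ and $(\delta v_1,v_2,v_3)$ are bases of $\Z^3$. We have $\bar v_3=(\delta T^2+T-1,\,1-\delta T^2)$ and $\lambda_2(v_2+v_1)=\lambda_3(v_3+v_2+v_1)=0$. Since $\mu_m=1$, conditions (V1)--(V3) hold for $k\le3$.

Let $k\ge4$. Complete $v_{k-2},v_{k-1}$ to a basis of $\Z^3$ by a vector $v$, chosen so that $\bar v$ has coordinates in $[-\frac12,\frac12]$ with respect to $\bar v_{k-2},\bar v_{k-1}$. The vector $t_k$ is integral, so
\[
t_k=\alpha v_{k-2}+\beta v_{k-1}+\gamma v\qquad\text{with }\alpha,\beta,\gamma\in\Z .
\]
If $j_k=2$, then $\gamma=0$, and we put $\Gamma=1$. If $j_k=5$, we put $\Gamma=\lceil R_{k-1}/R_{k-5}\rceil$, and (\ref{eq:xiv}) gives $|\gamma|=|\Delta_{k-1}\xi_{k-1}(t_k)|\le\Gamma^2$. In both cases the coordinate of $\bar t_k$ along $\bar v_{k-2}$ is $O(H)$, so $\alpha=O(H\Gamma^2)$.

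Put $Q=T^2\Gamma$ and $L=8T\Gamma^2$. By (D), there are coprime $b,c$ with $1\le c\le Q$ such that
\[
y=c(v-Lv_{k-1})+b\,v_{k-2}\qquad\text{satisfies}\qquad|\lambda_k(y)|\le R_{k-2}/Q .
\]
By (\ref{eq:dir}),
\[
b=-cL\frac{R_{k-1}}{R_{k-2}}\bigl(1+O(H/T)\bigr),\qquad \bar y=cLR_{k-1}\bigl(\kappa_k+O(H/T)\bigr).
\]
In particular $|b|>|\alpha|$. We set $v_k=hy-t_k$, where the integer $h$ satisfies
\begin{equation}\label{eq:h}
1\le h\le T,\qquad hc\ne\gamma,\qquad\gcd(hb-\alpha,\,hc-\gamma)=1 .
\end{equation}
Its existence is proved below.

The gcd condition gives (V3). We have $\bar v_k=hcLR_{k-1}(\kappa_k+O(H/T))$ and $|\lambda_k(hy)|\le R_{k-2}/(T\Gamma)\le R_{k-j_k}/T$, which give (V1). Also
\[
1\le|D_k|=|hc-\gamma|\le2hc\Gamma^2,\qquad 4hcT\Gamma^2\le R_k/R_{k-1}\le16T^4\Gamma^3,
\]
which gives (V2).

At a level of depth $2$, the ratio $R_k/R_{k-1}$ is at most $16T^4$, whatever the earlier ratios were. At a level of depth $5$, it is polynomial in $T$ and the four preceding ratios. Levels of depth $5$ come in runs of three, and the five levels just below each run have depth $2$. Hence all ratios are at most $T^{O(1)}$.

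It remains to find $h$. Let $N=b\gamma-c\alpha$. If $N=0$, then $(\alpha,\gamma)$ is an integer multiple of $(b,c)$. It is therefore zero, and $h=1$ works. If $N\ne0$, choose $b',c'$ with $b'b+c'c=1$. Any common divisor of $hb-\alpha$ and $hc-\gamma$ divides both $N$ and $h-b'\alpha-c'\gamma$. The bound on the earlier ratios gives $|N|\le T^{O(1)}$. By (I), at least two positive integers $h=O(\log^2T)$ satisfy the gcd condition, and one of them satisfies (\ref{eq:h}). It is found by trial.

By (\ref{eq:xi}), the coefficients of $\xi_k$ are bounded. Since $\xi_k(v_k)=0$, the third coordinate of $v_k$ is $O(R_k)$. So all vectors have $O(r\log T)$ bits, and the computation is polynomial. \qed
\end{pf}

\paragraph{From digits to windows}
Fix the sequence of Lemma~\ref{lem:build}. Put $\xi=\xi_{r+2}$, and $\tau_k=R_{k+2}^{-2}$ for $0\le k\le r$.

\begin{lem}\label{lem:isol}
Let $1\le k\le r$ and $x\in\Z^3$, with $\|x\|=O(HR_k)$ and $|\xi(x)|\le2\tau_{k-1}$. Then $x=sv_k$ for an integer $s$. If $k=1$, then $\delta\mid s$.
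\end{lem}
\begin{pf}
For $i\in\{k,k+1\}$, estimates (\ref{eq:dir}) and (\ref{eq:xi}) give
\[
\det(v_{i-1},v_i,x)=\Delta_i\,\xi_i(x)=O\Bigl(\frac{R_{i-1}R_i}{R_{k+1}^2}+\frac{HR_k}{TR_i}\Bigr)=O(H/T).
\]
Both determinants are multiples of $1/\delta$ and $\delta\le H$, so both vanish. Since $D_{k+1}\ne0$, it follows that $x$ is proportional to $v_k$. The integer vectors $\delta v_1$ and $v_k$ $(k\ge2)$ are primitive, which gives the claim. \qed
\end{pf}

\begin{lem}\label{lem:tri}
For $1\le k\le r$, one can compute integers $l_{k1},l_{k2},l_{k3}=O(HR_k)$ such that the set
\[
\Theta_k=\{x\in\Z^3\mid\lambda_i(x)\ge l_{ki}\text{ for }i=1,2,3\}
\]
has the following property. Let $s_1,\dots,s_k$ be integers such that $\delta\mid s_1$ and $s_1,\dots,s_{k-1}$ lie in their ranges. Then $u_k=\sum_{j=1}^k s_jv_j$ belongs to $\Theta_k$ iff $s_k$ lies in its range and the rule of level $k$, if any, holds.
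\end{lem}
\begin{pf}
We give rational thresholds, which are then rounded up. Let $[s^-,s^+]$ be the range of $s_k$. Since $\|u_k-s_kv_k\|=O(HR_k/T)$, the inequalities
\[
\lambda_{k+1}(u_k)\ge(s^--\tfrac12)\lambda_{k+1}(v_k),\qquad
\lambda_{k+2}(u_k)\ge(s^++\tfrac12)\lambda_{k+2}(v_k)
\]
are equivalent to $s^-\le s_k\le s^+$. Assume that they hold. If level $k$ has no rule, we add $\lambda_k(u_k)\ge-HR_k$, which is then automatic. At level $2$ we add $\lambda_2(u_2)\ge0$, since $\lambda_2(u_2)=s_1-s_2$.

Now let level $k$ be position $i$ of a block, and put $\lambda=\lambda_k$ and $W_j=|\lambda(f_j)|$. By (\ref{eq:dir}), $\lambda$ is positive on $f_{i+1},f_{i+4}$ and negative on $f_{i+2},f_{i+5}$. At these positions $W_j$ is within a factor $2$ of $\|f_j\|$.

In $\lambda(u_k)$, we use (V1) to replace $\lambda(v_k)$ by $-\lambda(t_k)$. For $i=2$ we also replace $\lambda(f_5)$ by $\lambda(f_6-f_7)$, using (V1) at position $5$. For $i=3$ we replace $\lambda(f_6)$ by $0$, using (V1) at position $6$. Since $y_4=0$, we obtain the following values of $\lambda(u_k)$:
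\[
\begin{array}{c|l}
i=1&(y_2-y_1)W_2+(y_1-y_3)W_3+(y_5-y_1)W_5+(-y_1-y_6)W_6\\
i=2&(y_3-y_2)W_3+(y_5+y_6-y_2)W_6+(y_5-y_7)W_7\\
i=3&(y_3-y_5)W_5+(y_7-y_3)W_7+(y_3-y_8)W_8\\
i=5&(y_5+y_6)W_6+(y_5-y_7)W_7\\
i=7&(y_8-y_7)W_8+(\mu y_7-y_9)W_9\\
i=8&(y_9-\mu y_8)W_9+(\mu y_8-y_{10})W_{10}
\end{array}
\]
Let $W'$ be the last weight of the row. The substitutions and the omitted lower levels cause an error $O(HW'/T)$, which is less than $W'/4$.

The coefficients in each row are the entries of the rule, without their constant terms. Let $F$ be the same weighted sum with the constants restored. The entries are integers of size $O(H^2)$, and successive weights decrease by a factor at least $T/2$. Hence $F\ge0$ if the rule holds, and $F\le-W'$ otherwise. Let $F_0$ be the constant term of $F$. The rule is then equivalent to $\lambda(u_k)\ge-F_0-W'/2$, which we take as the third inequality. \qed
\end{pf}

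\begin{pf}[Proof of Theorem~\ref{thm:three}]
For membership in NP, guess which entries of a nonzero solution $Y\preceq X$ are $\varepsilon$, finite or $\top$. What remains is an integer program in the coefficients of the generators, and (C) applies.

For hardness it suffices to take $d=3$. Write $\xi(x)=(q_1x_1+q_2x_2+px_3)/p$, where $p=\Delta_{r+2}>0$. By (V3), the integers $p,q_1,q_2$ are coprime. We claim that the digit system is solvable iff there are $\zeta\in\Z$ and $u_k\in\Theta_k$ $(1\le k\le r)$ such that, with $u_0=0$,
\begin{equation}\label{eq:win}
|\zeta-p\,\xi(u_k)|\le p\tau_k\qquad(0\le k\le r).
\end{equation}

Given a solution of the digit system, take $u_k=\sum_{j=1}^k s_jv_j$ and $\zeta=p\,\xi(u_r)$. Then $u_k\in\Theta_k$ by Lemma~\ref{lem:tri}. By (\ref{eq:xiv}), $\xi(u_r-u_k)=O(H\tau_k/T)$, so (\ref{eq:win}) holds.

Conversely, suppose that (\ref{eq:win}) holds. Since $\lambda_1+\lambda_2+\lambda_3=0$, every $u_k\in\Theta_k$ has $\|u_k\|=O(HR_k)$. Lemma~\ref{lem:isol} gives $u_k-u_{k-1}=s_kv_k$ with $s_k\in\Z$ and $\delta\mid s_1$. Applying Lemma~\ref{lem:tri} for $k=1,2,\dots,r$ shows that all ranges and rules are respected. This proves the claim.

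Now put
\[
G=2p(R_{r+1}+4),\qquad M=\bigl\langle\,p,\ G+(q_1\bmod p),\ G+(q_2\bmod p)\,\bigr\rangle .
\]
For integers $\sigma\le R_{r+1}$ and $|z|\le3p$, we have
\begin{equation}\label{eq:mem}
(\sigma+\tfrac12)G+z\in M\iff\exists\,i,j\ge0:\ i+j\le\sigma,\ \ z\equiv q_1i+q_2j\pmod p .
\end{equation}
Indeed, $p$ divides $G/2$, and the sum of $i$ copies of the second generator and $j$ copies of the third is at most $(\sigma+\frac12)G+z$ exactly when $i+j\le\sigma$.

Let $\sigma_k=-l_{k1}-l_{k2}-l_{k3}$, so that $\sigma_k\le R_{r+1}$, and let $o_k=(q_1l_{k1}+q_2l_{k2})\bmod p$. The set $\Theta_k$ consists of the vectors $(l_{k1}+i,\,l_{k2}+j,\,x_3)$ with $i,j\ge0$ and $i+j\le\sigma_k$. Condition (\ref{eq:win}) for $k=0$ reads $|\zeta|\le\lfloor p\tau_0\rfloor$. For such $\zeta$, (\ref{eq:mem}) shows that a suitable $u_k\in\Theta_k$ exists iff $M$ meets
\[
\zeta+(\sigma_k+\tfrac12)G-o_k+\bigl[-\lfloor p\tau_k\rfloor,\ \lfloor p\tau_k\rfloor\bigr].
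\]
The generators are coprime, so every residue modulo $p$ is represented by a sum of fewer than $p$ of them. Hence $M$ contains all integers $\ge G^2$. Lemma~\ref{lem:star} with $C=G^2$ gives a star system of dimension $8m+4$. By Lemma~\ref{lem:digits}, it has $P(X)\ne\varepsilon$ iff the Subset Sum instance is solvable. All its data are computed in polynomial time. \qed
\end{pf}

The next statement allows a different formula for each semiring and dimension. By a \emph{formula} we mean a straight-line program that uses matrix constants, the operations of Proposition~\ref{prop:ops}, transposition, and assembly or extraction of blocks. Its size is the total number of entries of its matrices, plus the bit length of its constants.

\begin{cor}
Consider star systems of dimension $n$ over semirings $\sd_M$ with three generators.
\begin{enumerate}
\item Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, the projector has no formulas of size polynomial in $n$ and the bit length of the generators.
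\item Under ETH, no algorithm computes it in time $2^{o(n)}L^{O(1)}$, where $L$ is the input length.
\end{enumerate}
\end{cor}
\begin{pf}
In the reduction, $M$ and $n$ depend on the weights but not on $J$. Given an instance of Exact Cover by 3-Sets, use all $m$ triples of its ground set as items. Give the triple $I$ the weight $\sum_{i\in I}(m+1)^i$, and let $w_0$ be the same sum over the whole ground set. Let $J$ be the set of triples of the instance. No carries occur, so the solutions are the exact covers.

Now $M$ and $n$ depend only on the size of the ground set, and a formula can serve as advice. Each operation multiplies the largest finite entry by at most the size of the formula. By Proposition~\ref{prop:ops}, a formula of polynomial size is therefore evaluated in polynomial time. This proves the first statement. The second follows from $n=8m+4$ and (C). \qed
\end{pf}

\begin{rem}
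For fixed $d$, the membership proof reduces the decision problem to at most $3^n$ integer programs in $dn$ variables. It is thus polynomial for fixed $n$ \cite{Len}. The randomized $(\log 2N)^{O(N)}$ algorithm for $N$ variables \cite{RR} solves it in time $2^{O(n\log\log n)}L^{O(1)}$, which is close to the lower bound above.
\end{rem}

\section{Examples}\label{sec:ex}
\begin{exmp}
Let $M=\langle3,5\rangle$, and consider $x_1\preceq3\odot x_2$ with $X=(8,5)$. This vector is a solution, so $P(X)=(8,5)$. Since $3\dres e=\pi^\flat(-3)=e$, formula (\ref{eq:formula}) returns $(5,5)$.
\end{exmp}

\begin{exmp}
For the weights $(2,3)$, the target $3$ and $J=\{1,2\}$, the digit system has $\delta=31$, $\mu_1=11$, $\mu_2=1$ and $\nu_0=14$. Its rules allow exactly the values $s_1=11(14+\chi_1)+\chi_2$, namely $154$, $155$, $165$ and $166$. Only $155$ is divisible by $31$, and it corresponds to choosing the second weight.
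\end{exmp}

\section{Semirings of intervals}\label{sec:int}
Let $\mathrm{I}\sd$ be the semiring of intervals $\mathbf{x}=[\underline x,\overline x]$ over $\sd$, with the order and both products acting on each bound \cite{BHMR}.

\begin{proposition}
No non-degenerate interval satisfies (\ref{eq:assoc}), for this or any other dual product on $\mathrm{I}\sd$.
\end{proposition}
\begin{pf}
The residual is $\mathbf c\lres\mathbf e=[(\underline c\lres e)\wedge(\overline c\lres e),\ \overline c\lres e]$. It is degenerate because $\underline c\preceq\overline c$. Proposition~\ref{prop:nec} applies. \qed
\end{pf}

\begin{proposition}\label{prop:int}
With the products acting on each bound, and without any associativity assumption,
\[
P_{\mathbf A,\mathbf B}(\mathbf X)=\bigl[P_{\underline A,\underline B}(\underline X\wedge\overline Y),\ \overline Y\bigr],\qquad\text{where }\overline Y=P_{\overline A,\overline B}(\overline X).
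\]
\end{proposition}
\begin{pf}
An interval vector is a solution iff each of its bounds solves the corresponding system. So the right-hand side is a solution below $\mathbf X$. Any solution $\mathbf Z\preceq\mathbf X$ has $\overline Z\preceq\overline Y$, hence $\underline Z\preceq\underline X\wedge\overline Y$. It therefore lies below the right-hand side. \qed
\end{pf}
For degenerate data this is the projector over $\sd$, so the lower bounds of Section~\ref{sec:ineq} also apply to $\mathrm{I}\sd_M$.

\begin{exmp}
The first example in Section 6 of the extended version of \cite{BHMR} has five unknowns over $\mathrm{I}\zmax$, each bounded by $[10,14]$. Its constraints are:
\[
\begin{array}{l|ccccc}
&x_2-x_1&x_2-x_3&x_2-x_5&x_4-x_3&x_4-x_5\\\hline
\text{lower bounds}&[7,11]&[8,15]&[2,7]&[4,13]&[1,5]\\
\text{upper bounds}&[11,16]&[14,19]&[7,10]&[12,18]&[5,9]
\end{array}
\]
The greatest solution reported there is $([3,3],[10,14],[0,0],[10,12],[7,7])$. Proposition~\ref{prop:int} gives the strictly greater solution
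\[
([3,3],\ [10,14],\ [0,0],\ [10,14],\ [7,7]),
\]
which can be checked against the table. This does not contradict the conditional statement proved in \cite{BHMR}. It shows that the example does not satisfy its assumption.
\end{exmp}

\section{Conclusion}
The associativity assumption behind (\ref{eq:formula}) cannot be removed by passing to another formula, even among subsemirings of the max-plus algebra. For star systems with generators given in the input, the boundary is exact unless $\mathrm P=\mathrm{NP}$: the projector is computable in polynomial time with two generators and is NP-hard with three. The complexity of general systems over two generators is left open.

\begin{thebibliography}{99}
\bibitem{BCOQ} F. Baccelli, G. Cohen, G.J. Olsder, J.-P. Quadrat, \emph{Synchronization and Linearity}, Wiley, 1992.
\bibitem{BHMR} T. Brunsch, L. Hardouin, C.A. Maia, J. Raisch, Duality and interval analysis over idempotent semirings, \emph{Linear Algebra Appl.} 437 (2012) 2436--2454. Extended version: arXiv:1306.1129.
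\bibitem{CKLPP} J. Cslovjecsek, M. Kouteck\'y, A. Lassota, M. Pilipczuk, A. Polak, Parameterized algorithms for block-structured integer programs with large entries, arXiv:2311.01890.
\bibitem{DJK} M.A. Deppert, K. Jansen, K.-M. Klein, Fuzzy simultaneous congruences, arXiv:2002.07746.
\bibitem{GJ} M.R. Garey, D.S. Johnson, \emph{Computers and Intractability}, Freeman, 1979.
\bibitem{Iwa} H. Iwaniec, On the problem of Jacobsthal, \emph{Demonstratio Math.} 11 (1978) 225--231.
\bibitem{JLL} K. Jansen, F. Land, K. Land, Bounding the running time of algorithms for scheduling and packing problems, \emph{SIAM J. Discrete Math.} 30 (2016) 343--366.
\bibitem{Lag} J.C. Lagarias, The computational complexity of simultaneous Diophantine approximation problems, \emph{SIAM J. Comput.} 14 (1985) 196--209.
\bibitem{Len} H.W. Lenstra, Jr., Integer programming with a fixed number of variables, \emph{Math. Oper. Res.} 8 (1983) 538--548.
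\bibitem{Mos} N.G. Moshchevitin, Khintchine's singular Diophantine systems and their applications, \emph{Russian Math. Surveys} 65 (2010) 433--511.
\bibitem{NP} D. Nguyen, I. Pak, Short Presburger arithmetic is hard, \emph{Proc. FOCS}, 2017. arXiv:1708.08179.
\bibitem{Pap} C.H. Papadimitriou, On the complexity of integer programming, \emph{J. ACM} 28 (1981) 765--768.
\bibitem{Rau} G. Rauzy, \'Echanges d'intervalles et transformations induites, \emph{Acta Arith.} 34 (1979) 315--328.
\bibitem{RR} V. Reis, T. Rothvoss, The subspace flatness conjecture and faster integer programming, \emph{Proc. FOCS}, 2023.
\bibitem{Sus} E. Susilowati, The greatest solution in the inequality of $K\otimes X\preceq X\preceq L\odot X$ (title abridged), \emph{Jurnal Matematika Thales} 2 (2) (2020).
\bibitem{ZKR} D. Zorzenon, J. Komenda, J. Raisch, Periodic trajectories in P-time event graphs and the non-positive circuit weight problem, arXiv:2103.01024.
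\end{thebibliography}
\end{document}
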